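# Graph Search with Any Admissible Heuristic in $(1+\varepsilon)n$ Expansions and Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

With an admissible but inconsistent heuristic, a graph search may have to process the same states many times. Let $n$ be the number of states reachable without exceeding the optimal solution cost $C^*$ in $f$-value. Known algorithms either stay within these states and do at least quadratic work in the worst case, or search speculatively and guarantee $O(n\log C^*)$ expansions for integer costs. This paper presents a deterministic optimal search that stores successor lists and makes at most $(1+\varepsilon)n$ expansions. It reads the stored lists $O(n\log n/\varepsilon)$ times for arbitrary non-negative costs. For integer costs and fixed $\varepsilon$, a variant reads them $O(n\log\log C^*)$ times. For fixed $\varepsilon$ and branching factor, the runtime of the first algorithm is near-linear in $n$. Under the $k$-Cycle Hypothesis, no deterministic algorithm improves the dependence of this runtime on $1/\varepsilon$ by a polynomial factor.

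## 1 Introduction and Motivation

When its heuristic is inconsistent, A\* can find a cheaper path to a state that it has already expanded. It must then pass the improvement on to the descendants of that state. Doing so promptly keeps the search inside the $n$ states that can be reached without exceeding $C^*$ in $f$-value, but it is expensive. A\* may do exponentially many re-expansions, and algorithm B may do quadratically many [Martelli, 1977].

Exponential-binary graph search (EBGS) [Sturtevant and Helmert, 2019] and its successor, budgeted graph search (BGS) [Helmert et al., 2019], reduce the number of expansions to $O(n\log C^*)$ for integer costs. They guess an $f$-bound and abandon the guess when an expansion budget runs out. Each guess that is too high can spend its budget in a different irrelevant part of the state space, so caching does not remove the logarithmic factor.

This paper introduces *reserve graph search* (RGS), which replaces that factor by $1+\varepsilon$ for any $\varepsilon\in(0,1]$. RGS stores successor lists and expands each state at most once. Because stored lists still have to be read, we also count *scans*: all passes over a successor list, whether newly generated or stored. For solvable problems with non-negative costs and an admissible heuristic, we prove three results.

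1. For real costs, RGS makes at most $(1+\varepsilon)n$ expansions and $O(n\log(2n)/\varepsilon)$ scans.
2. For integer costs, a variant has the same expansion bound and makes $O(n\log\log C^*)$ scans for fixed $\varepsilon$. It therefore improves on EBGS and BGS in both measures.
3. Unless the $k$-Cycle Hypothesis fails, no deterministic algorithm achieves a polynomially better trade-off between extra expansions and runtime.

RGS always expands the most promising unexpanded state. Before doing so, it performs enough propagation to pay for the expansion in case it turns out to be unnecessary. The difficulty is that this payment must be valid for every possible value of $C^*$ at once.

These results improve the graph search guarantee of Sturtevant and Helmert. They do not concern linear-memory tree search. Section 2 fixes the model and reviews earlier bounds, Section 3 describes and analyzes RGS, and Section 4 proves the lower bound.

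## 2 State-Space Search

A state space has finitely many states, an initial state $s_0$, a set of goal states, and directed transitions with non-negative costs. Each state has at most $b$ outgoing transitions. We assume that $s_0$ is not a goal and that a solution exists. We write $C^*$ for the optimal solution cost, $g^*(s)$ for the distance from $s_0$ to $s$, and $h^*(s)$ for the distance from $s$ to a goal. The heuristic $h$ is finite, non-negative and *admissible*: $h(s)\le h^*(s)$ for all $s$. Logarithms are to base 2.

**BBHS Algorithms.** We use the black-box heuristic search (BBHS) model of Sturtevant and Helmert [2019]. An algorithm starts from $s_0$. For any state it has generated, it can test for a goal, evaluate $h$, or call *succ* to obtain the outgoing transitions and their costs.

**Cost Measures.** An *expansion* is a call to *succ*. A *scan* is a pass over the outgoing transitions of one state. In EBGS and BGS the two counts coincide. For *runtime*, arithmetic operations, comparisons, hash table operations and black-box calls take unit time, except that *succ* takes one unit per transition. Statements about integer costs refer to a word RAM whose words hold the costs and heuristic values.

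**$f$-Values and Levels.** A path $\pi$ from $s_0$ to $s$ with cost $g(\pi)$ has $f(\pi)=g(\pi)+h(s)$. Its *level* $F(\pi)$ is the largest $f$-value of any of its prefixes, including $\pi$ itself. Define

$$n=\bigl|\{s:\text{ some goal-free path to } s \text{ has level at most } C^*\}\bigr|.$$

Apart from excluding goals, this is the parameter used by Martelli [1977] and Helmert et al. [2019]. Sturtevant and Helmert use the number $S_+$ of *promising* states, whose definition has $f(\pi)$ in place of $F(\pi)$. We have $1\le n\le S_+$. Our upper bounds use $n$ and our lower bound uses $S_+$, which is the stronger choice in each case.

**Bounds for Graph Search.** With a consistent heuristic, every state with $g^*(s)+h(s)<C^*$ must be expanded [Dechter and Pearl, 1985]. Hence the coefficient of $n$ in a general expansion bound cannot be less than 1. The table shows the guarantees for admissible heuristics, with $\varepsilon$ fixed.

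| Algorithm | Costs | Expansions | Scans |
|---|---|---|---|
| A\* with stored lists | real | $n$ | exponential |
| B with stored lists | real | $n$ | $O(n^2)$ |
| EBGS, BGS | integer | $O(n\log C^*)$ | $O(n\log C^*)$ |
| Theorem 1 | real | $(1+\varepsilon)n$ | $O(n\log n)$ |
| Theorem 2 | integer | $(1+\varepsilon)n$ | $O(n\log\log C^*)$ |

Algorithm B′ [Mérő, 1984] is also quadratic. For real costs, the bounds of Helmert et al. depend on the gaps between $f$-values. Kaur and Sturtevant [2022] reformulate BGS so that it behaves like A\* on consistent heuristics. The Delay algorithm [Sturtevant et al., 2008] was stated with an $O(n^{1.5})$ bound, but Sturtevant and Helmert report that it needs an additional assumption.

Storing successor lists does not by itself improve the expansion bound of EBGS. Take a zero-cost chain of $n$ states with $h=0$, starting at $s_0$ and followed by a goal transition of cost $2^r+1$. For $1\le i\le r$, attach a long dead-end zero-cost chain to $s_0$, with entry cost $r+1-i$ and $f$-value $2^r+2^i$. With initial increment $\Delta=1$, EBGS tests every bound $2^r+2^i$ and spends $\Omega(n)$ expansions on chain $i$ in that test. It thus expands $\Omega(n\log C^*)$ distinct states.

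**Related Ideas.** Processing states in order of $g$ below an $f$-bound comes from algorithm B, breadth-first heuristic search [Zhou and Hansen, 2006] and EBGS. Rationing re-expansions between first expansions is the idea of Delay. Our integer variant bisects cost intervals, as EBGS does following Bentley and Yao [1976]. The blocks in Section 3 are split in the manner of weight-balanced trees [Arge and Vitter, 2003]. A related trade-off between edge evaluations and propagation is studied in lazy search [Mandalika et al., 2018].

## 3 Reserve Graph Search

For every generated state $s$, RGS records the cost $g(s)$ and level $F(s)$ of the cheapest path found to $s$, along with the usual parent pointer. Initially $g(s_0)=0$, $F(s_0)=h(s_0)$, and $s_0$ is open.

A *scan* of $u$ closes $u$ and considers each transition from $u$ to a state $s$, say of cost $c$. If $s$ is new or $g(u)+c<g(s)$, the scan sets

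$$g(s)\leftarrow g(u)+c,\qquad F(s)\leftarrow\max\{F(u),\,g(s)+h(s)\},$$

and opens $s$ unless it is a goal. To *expand* a state means to call *succ*, store the result and scan the state.

An open state is a *frontier* state if it has never been expanded, and is *reopened* otherwise. Let

$$\mu=\min\{F(s): s\text{ open}\},\qquad x=\min\{F(s): s\text{ frontier}\},$$

with $\min\emptyset=\infty$. Then $\mu\le x$. After every scan, RGS stops and returns its cheapest solution if that solution costs at most $\mu$.

Propagation uses one operation, defined for $\mu<z\le x$:

> **Rescan$(z)$.** Among the open states of level less than $z$, choose one with minimum $g$. Scan it and set its *stamp* to $z$.

Since $z\le x$, the chosen state is reopened, and no expansion is needed. Let $D(z)$ be the number of states with a stamp of at least $z$. Only expanded states have stamps.

**Lemma 1.** *In any sequence of rescans and expansions of frontier states:*

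*(a) $\mu$ never decreases, $\mu\le C^*$ until the search stops, and the returned solution is optimal.*

*(b) A rescan does not increase $x$.*

*(c) The thresholds at which a given state is rescanned strictly increase. Hence Rescan$(z)$ raises $D(z)$ by one and lowers no value of $D$.*

*Proof.* (a) A scan of $u$ assigns only levels of at least $F(u)$, so $\mu$ never decreases.

Fix an optimal solution $s_0,\dots,s_r$ in which only $s_r$ is a goal. Let $i$ be the largest index with $g(s_i)=g^*(s_i)$. If $i=r$, an optimal solution is known, and the search continues only if $\mu<C^*$.

Suppose $i<r$. Then $s_i$ is open, since otherwise its last scan would have made $g(s_{i+1})$ optimal. The path that gave $s_i$ its values extends to an optimal solution, so admissibility gives $F(s_i)\le C^*$. Thus $\mu\le C^*$, and no suboptimal solution passes the stopping test.

(b) A rescan does not change the set of frontier states. Suppose that rescanning $u$ improves a frontier state $s$. Both $F(u)<z\le x$ and the new value of $g(s)+h(s)$ are less than the old $F(s)$. So $F(s)$ decreases.

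(c) Suppose Rescan$(z)$ chooses $u$ with $g(u)=\gamma$. At that moment, every open state of level below $z$ has $g\ge\gamma$. This remains true from then on, because a level below $z$ is assigned only by scanning a state of level below $z$, and costs are non-negative. Reopening $u$ requires $g(u)<\gamma$, and therefore $F(u)\ge z$. A later rescan of $u$ must use a threshold greater than $z$. ∎

### High-Level Description of the RGS Algorithm

RGS always expands a frontier state of level $x$. We call the expansion *high* if $x>C^*$. If there are $E$ expansions and $H$ of them are high, then

$$E\le n+H. \tag{1}$$

To bound $H$, we fix an integer $R=\Theta(1/\varepsilon)$ and aim to keep $D(z)$ at least $R$ times the number of expansions at level $z$ or above. Since $D(z)\le E$, this condition for $z$ just above $C^*$ gives $H\le E/R$. As $C^*$ is unknown, the condition is maintained for all relevant $z>\mu$.

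**Buckets.** Expansions are recorded in a list of *buckets*. Bucket $q$ has a threshold $z_q$ and a *load*, which is the number of expansions charged to it. Loads never exceed a capacity $d$. The list is sorted by threshold, and a new bucket goes after all existing buckets with the same threshold. The *current* bucket is the last one with threshold at most $x$.

Let $W(q)$ be the total load of $q$ and all later buckets, and define

$$\operatorname{slack}(q)=D(z_q)-R\,W(q).$$

A bucket is *live* if $z_q>\mu$. By Lemma 1, a bucket that is not live never becomes live, and rescans never reduce slack. RGS maintains the invariant

$$\operatorname{slack}(q)\ge0\quad\text{for every live bucket } q. \tag{2}$$

**Blocks and fences.** For each $j\ge0$, the list is divided into consecutive *$j$-blocks*. Initially there is one. A new bucket joins the block of its predecessor, and a $j$-block that reaches $2^{j+1}$ buckets is cut into equal halves. The first bucket of a $j$-block is a *$j$-fence*. Consequently:

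- every $j$-block has fewer than $2^{j+1}$ buckets;
- distinct $j$-fences are at least $2^j$ positions apart;
- every bucket is a $0$-fence.

We write fence$(j)$ for the first bucket of the $j$-block containing the current bucket. With $T$ buckets, let $J=\lfloor\log T\rfloor$. For $j\ge J$ the list is a single $j$-block.

**Phases and steps.** A *phase* begins by erasing all stamps and replacing the list by one empty bucket with threshold 0. This first bucket is never live. The $g$-values, levels and stored transitions are kept. A phase consists of *steps*, each ending in one expansion. All steps of a phase are of the same kind.

An *exact step* uses $d=1$ and creates a bucket for its own expansion.

A *rounded step* is used when levels are integers and $x<2^L$ for a given integer $L$. The buckets that are not full own intervals that partition $[0,2^L)$, and the threshold of each is the left end of its interval. Initially the first bucket owns the whole range. When a bucket fills up, the two halves of its interval pass to two new empty buckets. An interval of length 1 instead passes to one new bucket. By the ordering of equal thresholds, the current bucket is always the owner of the interval containing $x$.

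Algorithm 1 gives both steps. The quantities $\mu$, $x$, fence$(j)$ and the current bucket are re-evaluated at every use.

**Algorithm 1: The steps of RGS**

```
function Prepare()
    for j = J, J-1, ..., 0 do
        while fence(j) is live and slack(fence(j)) < 2^(j+3)·R·d do
            Rescan(threshold of fence(j))

function ExactStep()
    Prepare()
    repeat R times
        if μ < x then Rescan(x)
    insert an empty bucket with threshold x
    add 1 to the load of the current bucket
    expand a frontier state of level x

function RoundedStep()
    Prepare()
    add 1 to the load of the current bucket
    if its load is d then pass its interval to new buckets
    expand a frontier state of level x
```

### Maintaining the Reserve

Prepare builds a reserve of slack that grows with the distance below the current bucket. Within one call, let $q_j$ be fence$(j)$ at the end of the loop for $j$. For $j>J$, let $q_j$ be the first bucket.

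**Lemma 2.** *After Prepare, every live bucket at or before $q_j$ has slack at least $2^{j+2}Rd$.*

*Proof.* For $j\ge J$ there is no such bucket. We proceed by downward induction, using that slack does not decrease during Prepare.

Let $q$ be live and at or before $q_j$. If it is at or before $q_{j+1}$, the induction hypothesis applies. Otherwise, recall from Lemma 1(b) that the current bucket moves only toward the front of the list. Hence $q$ and $q_j$ both lie in the $(j+1)$-block starting at $q_{j+1}$, and

$$W(q)-W(q_j)\le2^{j+2}d.$$

We also have $D(z_q)\ge D(z_{q_j})$. Since $q$ is live, so is $q_j$, and its loop ended with slack at least $2^{j+3}Rd$. Therefore $\operatorname{slack}(q)\ge2^{j+3}Rd-2^{j+2}Rd$. ∎

**Lemma 3.** *Invariant (2) holds throughout every phase.*

*Proof.* It holds initially, and scans preserve it. A new empty bucket has at least the slack of its successor, or non-negative slack if it is last. Its successor is live whenever it is. So only the charging of a bucket needs attention. A charge reduces by $R$ the slack of that bucket and of all earlier ones.

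In a rounded step the charged bucket is $q_0$. By Lemma 2, every affected live bucket has slack at least $4Rd$ beforehand.

In an exact step, let $x_0$ and $x_1\le x_0$ be the values of $x$ before and after the repeat loop. By Lemma 2, every old live bucket with threshold at most $x_0$ has slack at least $4R$. It remains to show that the new bucket $q$, if live, has slack at least $R$ before it is charged.

If the successor of $q$ has threshold at most $x_0$, then $q$ has slack at least $4R$. Otherwise, $D(x_0)\ge R\,W(q)$ held before the repeat loop. This follows from (2) for the successor, or from $W(q)=0$ if there is none.

Since $q$ is live, $\mu<x$ held throughout the loop, so all $R$ rescans took place. Their thresholds form a non-increasing sequence in $[x_1,x_0]$. By Lemma 1(c), they stamped $R$ distinct states, none of which was previously counted in $D(x_0)$. Hence $D(x_1)\ge R\,W(q)+R$. ∎

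### Computational Complexity

We first bound the two kinds of work within one phase.

**Expansions above $C^*$.** Consider the moment just after a charge, and let $E'$ be the number of states expanded so far. The first bucket $q$ with $z_q>C^*$, if there is one, is live by Lemma 1(a). Invariant (2) gives $R\,W(q)\le D(z_q)\le E'$. Thus

$$\text{total load of the buckets with threshold above }C^*\ \le\ E'/R. \tag{3}$$

**Rescans within the steps.** Because of the reserve, each charge creates work at only a constant number of fences for each $j$.

**Lemma 4.** *If a phase makes $e$ expansions and ends with $T$ buckets, its steps make $O\bigl(R(e+dT)\log(2T)\bigr)$ rescans.*

*Proof.* The repeat loops contribute at most $R(e+1)$ rescans.

For each $j$ and each live $j$-fence $q$, define the *deficit*

$$\max\{0,\ 2^{j+3}Rd-\operatorname{slack}(q)\}.$$

Let $\Phi$ be the sum of all deficits. It is initially zero and never negative. By Lemma 1, no scan increases $\Phi$, and each rescan in Prepare reduces it by at least one. So it suffices to bound the increases, which have two sources.

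*Charges.* A charge adds at most $R$ to any deficit. Consider the $j$-fences that existed during the preceding call to Prepare. By Lemma 2, the live ones at or before $q_{j+2}$ have slack at least $2^{j+4}Rd$, so their deficits remain zero. All other affected $j$-fences lay in the $(j+2)$-block starting at $q_{j+2}$. That block had fewer than $2^{j+3}$ buckets, and hence at most eight $j$-fences. The charge therefore adds at most $8R$ for each $j$.

*New fences.* We account for a new fence at the end of the step that creates it. By (2), a new $j$-fence then has deficit at most $2^{j+3}Rd$. At most $T/2^j$ of them are created, which adds at most $8RdT$ for each $j$.

Live $j$-fences exist only for $j<\log T$. The total increase is at most $8R(e+dT)\log(2T)$. ∎

### RGS-R and RGS-I

We now assemble the steps into an algorithm for real costs, RGS-R, and one for integer costs, RGS-I.

RGS-R runs a single phase of exact steps with $R=1+\lceil1/\varepsilon\rceil$. If the frontier becomes empty, it instead calls Rescan$(\infty)$ until the search stops.

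**Theorem 1.** *Let $0<\varepsilon\le1$. On a solvable state space with non-negative real costs and an admissible heuristic, RGS-R returns an optimal solution. It makes at most $(1+\varepsilon)n$ expansions and $O(n\log(2n)/\varepsilon)$ scans. Its runtime is*

$$O\bigl(bn\log(2n)\log(2bn)/\varepsilon\bigr).$$

*Proof.* Each high expansion is charged to a bucket with threshold above $C^*$. By (3) and (1), $RH\le E\le n+H$. Hence $H\le n/(R-1)\le\varepsilon n$, and $E\le(1+\varepsilon)n$.

There are at most $E+1$ buckets, so Lemma 4 bounds the rescans within the steps. Lemma 1(c) allows at most $E$ calls to Rescan$(\infty)$. The search therefore stops within the stated number of scans, and its solution is optimal by Lemma 1(a).

For the runtime, keep the frontier states and the reopened states in two balanced trees ordered by level, with the minimum $g$ stored for every subtree. Updating a state, finding $\mu$ or $x$, and selecting a state for Rescan each take $O(\log(2bn))$ time.

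Keep the stamps and the buckets in balanced trees with subtree counts and load sums. For each $j$, keep a tree of the $j$-fences with their block sizes. A test in Prepare then takes $O(\log(2n))$ time, and each step makes $J+1$ tests that are not followed by a rescan. Inserting a bucket takes $O(\log^2(2n))$ time. Adding these costs gives the bound. ∎

RGS-I shortens the bucket list by using larger capacities. It rounds $h$ up to integers, which preserves admissibility and does not change $n$. It sets $R=8+\lceil8/\varepsilon\rceil$. At all times, $L$ denotes the least number in $\{1,2,4,\dots\}$ with $2^L>\mu$.

**Algorithm 2: RGS-I**

```
loop
    while x ≥ 2^L do Rescan(2^L)
    N ← least power of two greater than the number of expansions so far
    if this is the first round or (N, L) has changed then
        begin a new phase with d = max(1, ⌊N/(R·L)⌋)
    if N ≥ R·L then RoundedStep() else ExactStep()
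```

Within a step, $\mu\le x<2^L$ holds until the final expansion, so $L$ does not change before then.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\lambda=\log\bigl(2\log(C^*+2)/\varepsilon\bigr)$. On a solvable state space with non-negative integer costs and an admissible heuristic, RGS-I returns an optimal solution. It makes at most $(1+\varepsilon)n$ expansions and $O(n\lambda/\varepsilon)$ scans. Its runtime is $O(bn\lambda^2/\varepsilon)$.*

*Proof.* Optimality follows from Lemma 1(a). If $L>1$, then $2^{L/2}\le\mu\le C^*$. Hence $\log(RL)=O(\lambda)$, and $L$ takes $O(\lambda)$ values. Every phase has $N\le2E$.

*Expansions.* By (3), a phase charges at most $N/R$ expansions to buckets with threshold above $C^*$. In an exact phase, these are all of its high expansions.

In a rounded phase, any other high expansion is charged to a bucket whose interval contains both $C^*$ and a larger integer. The bisection produces at most $L$ such intervals, and each belongs to only one bucket. They account for at most $dL\le N/R$ expansions. So every phase makes at most $2N/R$ high expansions.

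At a high expansion, $C^*<x<2^L$, so $L$ never grows again. The phases with high expansions therefore have distinct values of $N$, which sum to at most $4E$. It follows that $RH\le8E\le8(n+H)$. This gives $H\le\varepsilon n$, and (1) gives the expansion bound.

*Scans.* By Lemma 1(c), the while loop of Algorithm 2 makes at most $E$ rescans for each value of $L$.

Consider a phase with $e\le N$ expansions. If it is exact, then $T\le e+1$ and $N<RL$. If it is rounded, then $T\le1+2e/d$ and $d\ge N/(2RL)$. In both cases $T=O(RL)$ and $dT=O(e+d)$, so Lemma 4 gives $O(R(e+d)\lambda)$ rescans.

There are at most $E+1$ phases. Their pairs $(N,L)$ are distinct pairs of powers of two, so

$$\sum_{\text{phases}}d\ \le\ E+1+\sum_{(N,L)}N/L\ =\ O(E).$$

The total number of scans is $O(RE\lambda)=O(n\lambda/\varepsilon)$.

*Runtime.* We manage buckets, fences and stamps as in Theorem 1, storing equal stamps together. These trees have $O(RL)$ nodes: an exact phase stamps at most $N<RL$ states, and a rounded phase uses only bucket thresholds and $2^L$ as stamps. This bookkeeping costs $O(\lambda)$ per rescan and $O(\lambda^2)$ per step.

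Open states of level at least $2^L$ wait in an unsorted list. We examine it only when no other open state remains, at which point $L$ increases or the search stops. This costs $O(bn\lambda)$ in total.

All other open states have $g\le F<2^L$. A van Emde Boas queue implemented with hashing supports insertion, deletion and minimum on $L$-bit keys in $O(\log(2L))$ time [van Emde Boas, 1977; Mehlhorn and Näher, 1990]. A constant number of such queues provide $\mu$, the value of $x$ when it is below $2^L$, and the selection for Rescan$(2^L)$.

It remains to select states for the other rescans, among at most $N$ reopened states. In an exact phase, the balanced tree from Theorem 1 does this in $O(\lambda)$ time.

In a rounded phase, order these states by level, breaking ties by a fixed numbering. Divide the order into *chunks* of fewer than $2d$ states, with a chunk boundary at every bucket threshold. Each chunk has a van Emde Boas queue keyed by $g$, and a balanced tree over the chunks stores subtree minima.

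We split a chunk at its median when it reaches $2d$ states, and at a threshold when a new bucket requires it. A split costs $O(d\lambda)$ and is paid for by $d$ insertions or $d$ expansions, respectively. Rebuilding after every $N$ insertions costs $O(N\lambda)$ and keeps the number of chunks at $O(T+N/d)=O(RL)$. Each update or selection thus takes $O(\lambda)$ amortized time.

Building the structure at the start of a phase costs $O(N\lambda)$, which sums to $O(n\lambda^2)$ over all phases. Each scan causes $O(b)$ updates, and the runtime bound follows. ∎

Neither algorithm needs to know $n$, $b$ or $C^*$. Both store $O(bn)$ states and transitions.

## 4 A Conditional Lower Bound

RGS pays for fewer expansions with a factor of $1/\varepsilon$ in runtime. We show that this factor is essentially necessary under the following hypothesis, which we use for directed graphs in the form given by Probst Gutenberg et al. [2020].

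> **$k$-Cycle Hypothesis.** For every $\eta>0$ there is a constant $k$ such that no word-RAM algorithm with $O(\log m)$-bit words detects a $k$-cycle in an $m$-edge graph in $O(m^{2-\eta})$ time.

The construction enters one graph repeatedly at decreasing cost, a device from lower bounds for dynamic shortest paths [Roditty and Zwick, 2004; Probst Gutenberg et al., 2020]. A search algorithm reports no intermediate distances, so we recover them from the order of its expansions.

**Theorem 3.** *Let $0<\delta<\alpha<1$ be rational constants. Let $A$ be a deterministic BBHS algorithm that, given $\varepsilon$, solves every solvable problem with an admissible heuristic optimally using at most $(1+\varepsilon)S_+$ expansions.*

*Suppose that for $\varepsilon=1/\lceil m^\alpha\rceil$, algorithm $A$ takes $O(m^{1+\alpha-\delta})$ word-RAM time on problems with at most $m$ states, $b\le2$, and integer costs and heuristic values at most $m$. Then, for every fixed $k$, directed $k$-cycles in $m$-edge graphs can be detected in $O(m^{2-\delta}\log m)$ time, so the $k$-Cycle Hypothesis is false.*

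*Proof.* *From cycles to distances.* For fixed $k$, color-coding [Alon et al., 1995] constructs in $O(m\log m)$ time a family of $O(\log m)$ vertex colorings with $k$ colors, such that any $k$ vertices receive distinct colors in one of them. We try every coloring with every numbering $0,\dots,k-1$ of its colors.

Keep only the edges from color $i$ to color $i+1 \bmod k$. Split each vertex $v$ of color 0 into a source $v^+$ with its outgoing edges and a sink $v^-$ with its incoming edges. The input has a $k$-cycle exactly when, in some trial, some $v^+$ reaches $v^-$.

Give these edges cost 0, and add an edge of cost 2 from each $v^+$ to $v^-$. Reduce all out-degrees to at most two by inserting auxiliary vertices with zero-cost edges. Call the result $G$. Enlarging $m$ by a constant factor, we may assume that $G$ has at most $m/10$ vertices. We must determine, for every $v$, whether the distance from $v^+$ to $v^-$ is 0 or 2.

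*The search problem.* Assume $m$ is large, and take a batch $v_1,\dots,v_K$ with $K\le m^\alpha/10$. Let $w_i\in\{0,2\}$ be the distance for $v_i$, and let $p=\lfloor m^{1-\alpha}\rfloor+1$.

The state space $\Theta$ consists of $G$, states $t_1,\dots,t_{K+1}$, a goal, and zero-cost chains $X_i$ and $Y_i$ of $p$ states each for $1\le i\le K$. The initial state is $t_1$. The additional transitions are as follows.

| From | To | Cost |
|---|---|---|
| $t_i$ | $v_i^+$ | $3(K-i)$ |
| $v_i^-$ | start of $X_i$ | $0$ |
| $t_i$ | start of $Y_i$ | $0$ |
| end of $Y_i$ | $t_{i+1}$ | $0$ |
| $t_{K+1}$ | goal | $7K$ |

Set $h=6i$ on $X_i$, $h=3(K+i)+1$ on $Y_i$, and $h=0$ elsewhere. This is admissible, because the chains $X_i$ are dead ends and $3(K+i)+1\le7K$. The problem meets the size restrictions of the theorem and can be built in $O(m)$ time without knowing the $w_i$.

Call $X_i$ the *winner* and $Y_i$ the *loser* if $w_i=0$, and exchange the names if $w_i=2$. To reach the goal, $A$ must expand the end of $Y_i$. We claim that, of the two chain ends, it expands that of the winner first.

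*An indistinguishable problem.* Obtain $\Theta_i$ from $\Theta$ by deleting the transition into $t_{i+1}$ and adding a transition from the end of the winner to the goal. Its cost is the heuristic value on the winner. Discard unreachable states.

In $\Theta_i$ we have $g^*(v_i^-)=3(K-i)+w_i$, since entering $G$ from an earlier $t_j$ costs at least $3(K-i)+3$. Hence $g^*+h$ equals $3(K+i)+w_i$ on $X_i$ and $3(K+i)+1$ on $Y_i$. It is therefore $C^*$ on the winner and $C^*+1$ on the loser. On any reachable $X_j$ with $j>i$, it is at least $3(K+i)+6>C^*$.

Let $U$ be the set of remaining non-goal states. It consists of the reachable part of $G$, the states $t_j$ with $j\le i$, and the chains $X_j,Y_j$ with $j<i$. On $U$ we have

$$g^*+h\le3(K+i)-1\le C^*-1.$$

Every predecessor of a state in $U$ is in $U$. The promising states are exactly those of $U$ and the winner, and no other non-goal state can reach the goal. On these states $h\le C^*-g^*\le h^*$, so $h$ is admissible in $\Theta_i$.

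On $\Theta_i$, algorithm $A$ expands the whole winner in order to reach the goal. It also expands every $u\in U$. Otherwise, add a transition from $u$ to the goal with cost $C^*-1-g^*(u)\ge0$. Only states of $U$ can reach this transition, so the displayed inequality shows that $h$ remains admissible. The run of $A$ is unchanged, but its solution is no longer optimal, a contradiction.

The runs on $\Theta$ and $\Theta_i$ agree until the end of $X_i$ or $Y_i$ is first expanded. If that is the end of the loser, then on $\Theta_i$ the algorithm expands all $p$ states of the loser as well as all promising states. Since $p>m^{1-\alpha}\ge\varepsilon S_+$, this exceeds its expansion bound. The claim follows.

*Total time.* One run of $A$ on $\Theta$ thus reveals $w_1,\dots,w_K$. There are $O(m^{1-\alpha})$ batches, each taking $O(m^{1+\alpha-\delta})$ time. Over all colorings, the time is $O(m^{2-\delta}\log m)$. ∎

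On the problems of Theorem 3, RGS-R takes $O(m^{1+\alpha}\log^2m)$ time. Under the hypothesis, its exponent is therefore optimal among deterministic algorithms for every rational $\alpha\in(0,1)$.

Taking $\alpha$ close to 1 also shows that, under the hypothesis, a deterministic algorithm limited to $S_+$ expansions cannot run in $O(m^{2-\eta})$ time for any $\eta>0$. Some extra expansions are thus needed to improve polynomially on the quadratic behavior of algorithm B.

## 5 Conclusions

For graph search with an admissible heuristic and stored successor lists, the factor $\log C^*$ in the expansion bound of EBGS and BGS can be replaced by $1+\varepsilon$. For integer costs and fixed $\varepsilon$, the overhead in scans falls to $\log\log C^*$ at the same time. Under the $k$-Cycle Hypothesis, the trade-off between expansions and runtime has the optimal exponent for deterministic algorithms.

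The results are worst-case guarantees, and RGS has not been evaluated experimentally. It remains open whether $O(n)$ scans suffice, and whether $O(n)$ expansions are possible without storing transitions.
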